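\documentclass[11pt]{article}

\usepackage[margin=2.7cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{braket}
\usepackage{bm}

\newcommand{\Nrg}{N_{\mathrm{rg}}}
\newcommand{\w}{\mathbf{w}}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\sech}{sech}

\begin{document}

\title{A Short Proof of the Covering Number Bound for\\ Quantum-Classical Neural Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Covering numbers are a common measure of the expressivity of variational quantum models. Florencio, Guerrero and Romera recently bounded the covering number of an ansatz for Lindblad master equations in which a classical neural network supplies the angles of a quantum circuit. We give a self-contained proof of their theorem in a few lines. The outputs of the model are real numbers, so it is enough to bound how far apart two of them can be and to subdivide one interval. No set of matrices, states, angles or weights has to be covered. For $n_w$ classical parameters, $\Nrg$ rotation gates and $k$ qubits, the argument lowers the exponent of the bound from $n_w\Nrg2^{2k}$ to $1$. If entire time trajectories are covered instead of values, a standard grid gives the exponent $n_w$. Two examples show that both exponents are optimal.
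\end{abstract}

\section{Introduction}\label{sec1}

A quantum system coupled to a memoryless environment evolves according to a Lindblad master equation \cite{GKS,Lindblad}. Since the density matrix has exponentially many entries, variational methods replace it with the output of a parameterized circuit. The parameters may be propagated in time \cite{Endo}, or they may be trained to make the residual of the differential equation small \cite{Kyriienko}. Following the second approach, Florencio, Guerrero and Romera \cite{FGR} introduced a quantum neural network (QNN) whose rotation angles are computed from the time variable by a classical neural network (CNN).

The range of behaviours available to such a model can be measured by its covering number, a notion from approximation and learning theory \cite{KT,SSBD}. For quantum circuits, upper bounds have been obtained by covering the possible values of each trainable gate and multiplying the resulting counts \cite{Du,Caro}. This method has been extended to circuits followed by classical layers \cite{Wu}. The main theorem of \cite{FGR} treats the opposite order of composition. Its proof passes through the density matrix, its entries, the state amplitudes, the angles and the weights. It uses four Lipschitz transfers of covers, two product decompositions, a norm inequality for the partial trace, and a covering estimate in $\mathbb{R}^{n_w}$.

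The shortest route to bounds of this kind that we know of in the literature is the classical one for parametric families \cite[Example~19.7]{vdV}. One proves that the output is Lipschitz in the parameters, constructs a net of the parameter set, and carries the net over to the outputs. The Lipschitz property of circuit expectation values is well known \cite{Sweke}. For rotation circuits, it has recently been combined with the covering estimate for Euclidean balls \cite{Ohno} and with a coordinate grid \cite{Ryu}. These are the arguments closest to ours.

In this work we show that the theorem of \cite{FGR} needs no net of the parameter set. The set to be covered lies on the real line, where the diameter alone controls the covering number. Both ingredients of the proof are familiar, and both are proved below. Our contribution is the observation that they suffice. This removes the multidimensional covering step shared by the arguments above, and it gives a bound linear in the inverse radius, whereas a net of the weights gives the power $n_w$.

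We also treat the variant in which each output is a function of time, so that the bound is established under that interpretation as well. For this variant we use the standard grid and claim no new method. Two examples then show that the exponents obtained cannot be lowered.

\section{The Ansatz made of a QNN composed with a CNN}\label{sec2}

We recall the model of \cite{FGR}. A system $S$ of $K_S\geq1$ qubits is joined to an ancilla $A$ of $K_A$ qubits, and $k=K_S+K_A$. The QNN prepares the state
\begin{align}\label{eq1}
\ket{\Psi(\bm\theta)}=V_{\Nrg}U_{\Nrg}(\theta_{\Nrg})\cdots V_1U_1(\theta_1)\ket{0}^{\otimes k},
\qquad U_j(\theta_j)=e^{-i\theta_jP_j/2},
\end{align}
where each $P_j$ is Hermitian with $P_j^2=I$, and the $V_j$ are fixed unitaries. The layered circuit of \cite[Eqs.~(3) and (4)]{FGR} has this form, with each $V_j$ equal to the identity or to an entangling block.

The CNN determines the $\Nrg\geq1$ angles at time $t$ through
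\begin{align}\label{eq2}
\theta_j(t;\w)=\theta_{0,j}+t\sum_{\alpha=1}^{n_{w,j}}\tanh(w_{j\alpha}t+b_{j\alpha}),
\end{align}
where the $\theta_{0,j}$ are fixed and $n_{w,j}\geq 1$. The vector $\w$ lists the $n_w=2\sum_jn_{w,j}$ weights and biases. It ranges over a nonempty set $W\subset\mathbb{R}^{n_w}$ on which the Euclidean norm satisfies $\|\w\|\leq w_{\max}$. At a given time $t$, let $L_w\geq0$ be any constant such that
\begin{align}\label{eq3}
|\theta_j(t;\w)-\theta_j(t;\w')|\leq L_w\|\w-\w'\|
\qquad\text{for all } j \text{ and all } \w,\w'\in W.
\end{align}
In particular, $L_w$ may be the Lipschitz constant of the whole vector $\bm\theta(t;\cdot)$, as in \cite{FGR}. Our upper bounds use nothing about the CNN except \eqref{eq3}.

For an observable $O$ of the system and $\rho_T=\ket{\Psi(\bm\theta)}\bra{\Psi(\bm\theta)}$, the output of the circuit is the real number
\begin{align}\label{eq4}
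f(\bm\theta)=\Tr\big(\Tr_A(\rho_T)\,O\big)=\bra{\Psi(\bm\theta)}O\otimes I_A\ket{\Psi(\bm\theta)}.
\end{align}
We write $\|O\|$ for the spectral norm and $\|O\|_F$ for the Frobenius norm, so that $\|O\otimes I_A\|=\|O\|\leq\|O\|_F$.

\section{Expressivity and covering number}\label{sec3}

The covering number $\mathcal{N}(\varepsilon,X)$ is the least number of balls of radius $\varepsilon$ whose union contains $X$. We take open balls with centres in $X$. Allowing closed balls or arbitrary centres can only decrease this number, so our upper bounds hold under those conventions too. Theorem~1 of \cite{FGR} concerns the image of the mapping $\w\mapsto f(\bm\theta(t;\w))$, namely
\begin{align}\label{eq5}
\mathcal{F}_t=\{f(\bm\theta(t;\w)):\w\in W\}\subset\mathbb{R}.
\end{align}
We need two elementary properties.

\medskip
\noindent\textbf{Property 1.}\footnote{This estimate is standard; compare \cite{Sweke} and \cite[Lemma~1]{Ohno}.}
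\emph{For all $\bm\theta,\bm\eta\in\mathbb{R}^{\Nrg}$,}
\begin{align}\label{eq6}
|f(\bm\theta)-f(\bm\eta)|\leq\|O\|\sum_{j}|\theta_j-\eta_j|.
\end{align}

\begin{proof}
Differentiating \eqref{eq1} with respect to $\theta_j$ inserts the factor $-iP_j/2$. Since $P_j$ is unitary, $\|\partial_j\Psi\|=1/2$. Hence $|\partial_jf|=2\,|\mathrm{Re}\bra{\Psi}O\otimes I_A\ket{\partial_j\Psi}|\leq\|O\|$, and the mean value theorem gives \eqref{eq6}.
\end{proof}

\noindent\textbf{Property 2.}\footnote{Covering an interval is the most basic example of the theory; see \cite{KT}.}
\emph{If a nonempty set $X\subset\mathbb{R}$ has diameter at most $\ell$, then $\mathcal{N}(\varepsilon,X)\leq1+\lfloor\ell/\varepsilon\rfloor$ for every $\varepsilon>0$.}

\begin{proof}
Starting at $\inf X$, lay down $1+\lfloor\ell/\varepsilon\rfloor$ consecutive intervals of the form $[a,a+\varepsilon)$. Their union contains $X$. Choose a point of $X$ as a centre in each interval that meets $X$.
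\end{proof}

These two properties give the theorem of \cite{FGR}, together with a sharper intermediate bound.

\medskip
\noindent\textbf{Theorem 1.}
\emph{For the model of Section~\ref{sec2}, set}
\begin{align}\label{eq7}
\ell=2w_{\max}\|O\|\Nrg L_w,
\qquad
B=2w_{\max}\sqrt{n_w}\,2^{K_A/2}\|O\|_F\,2^k\Nrg L_w,
\qquad
D=n_w\Nrg2^{2k}.
\end{align}
\emph{Then, for every $\varepsilon>0$,}
\begin{align}\label{eq8}
\mathcal{N}(\varepsilon,\mathcal{F}_t)\leq1+\left\lfloor\frac{\ell}{\varepsilon}\right\rfloor
\leq\max\left\{1,\left(\frac{B}{\varepsilon}\right)^{D}\right\}.
\end{align}

\begin{proof}[Proof of Theorem 1]
By \eqref{eq3}, each of the $\Nrg$ angles varies by at most $2w_{\max}L_w$ over $W$. By Property~1, the set $\mathcal{F}_t$ therefore has diameter at most $\ell$, and Property~2 gives the first inequality.

If $\varepsilon>\ell$, the middle term of \eqref{eq8} equals $1$. If $\varepsilon\leq\ell$, we use $2\ell\leq B$, which follows from $2\leq2^k$ and $\|O\|\leq\|O\|_F$, to obtain
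\[
1+\lfloor\ell/\varepsilon\rfloor\leq2\ell/\varepsilon\leq B/\varepsilon\leq(B/\varepsilon)^D.\qedhere
\]
\end{proof}

The inequality in \cite[Eq.~(23)]{FGR} is $\mathcal{N}(\varepsilon,\mathcal{F}_t)\leq(B/\varepsilon)^D$, and \eqref{eq8} proves it for all $0<\varepsilon\leq B$. It is stated there for every $\varepsilon>0$. For $\varepsilon>B$, however, its right-hand side is less than $1$, while a nonempty set needs at least one ball. The maximum in \eqref{eq8} is thus a necessary correction, and Theorem~1 contains every case in which the printed inequality is true. The same caveat about bounds of this shape is noted in \cite[Appendix~A.4]{Ryu}.

Some estimate of the diameter is unavoidable, because at $\varepsilon=B$ the theorem says that $\mathcal{F}_t$ fits in a single ball of radius $B$. The proof above shows that such an estimate also accounts for all smaller radii.

\medskip
It is instructive to compare with a pure QNN. For $\Nrg$ trainable gates acting on at most $k$ qubits each, and $0<\varepsilon<1/10$, the bound stated in \cite[Theorem~1]{Du} for the set of expectation values is $(7\Nrg\|O\|/\varepsilon)^{\Nrg2^{2k}}$. That set lies in $[-\|O\|,\|O\|]$, so Property~2 bounds its covering number by $1+\lfloor2\|O\|/\varepsilon\rfloor$. The exponents $\Nrg2^{2k}$ and $D$, which are interpreted in \cite{FGR} as effective dimensions, therefore reflect the method of proof and not the dimension of the sets being covered. Moreover, $\mathcal{F}_t\subset f(\mathbb{R}^{\Nrg})$, so at a fixed time the CNN produces no value that the circuit could not produce alone.

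The role of the CNN becomes visible when time varies. For a nonempty set of times $T$, let $\mathcal{G}_T$ be the family of trajectories $t\mapsto f(\bm\theta(t;\w))$, $\w\in W$, with the supremum distance on $T$. The bound of \cite{FGR} holds for this family as well, by the usual grid argument (see \cite[Example~19.7]{vdV} and \cite[Lemma~4]{Ryu}).

\medskip
\noindent\textbf{Proposition 1.}
\emph{Suppose that \eqref{eq3} holds with the same $L_w$ for all $t\in T$. Then, for every $\varepsilon>0$,}
\begin{align}\label{eq9}
\mathcal{N}(\varepsilon,\mathcal{G}_T)\leq\left(1+\left\lfloor\frac{\sqrt{n_w}\,\ell}{\varepsilon}\right\rfloor\right)^{n_w}
\leq\max\left\{1,\left(\frac{B}{\varepsilon}\right)^{D}\right\}.
\end{align}

\begin{proof}[Proof of Proposition 1]
Let $m=1+\lfloor\sqrt{n_w}\,\ell/\varepsilon\rfloor$ and cut $[-w_{\max},w_{\max}]^{n_w}$ into $m^{n_w}$ cubes of diameter $2w_{\max}\sqrt{n_w}/m$. By \eqref{eq3} and Property~1, two points of $W$ in the same cube give trajectories at distance at most $\sqrt{n_w}\,\ell/m<\varepsilon$. One centre for each cube that meets $W$ therefore suffices. Finally, either $m=1$ or $1<m\leq2\sqrt{n_w}\,\ell/\varepsilon\leq B/\varepsilon$, and $n_w\leq D$.
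\end{proof}

A common constant exists on every bounded time interval. Indeed, since $|\tanh'|\leq1$, the network \eqref{eq2} satisfies \eqref{eq3} for $|t|\leq\tau$ with $L_w=\tau\sqrt{(1+\tau^2)\max_jn_{w,j}}$.

\section{Results}\label{sec4}

The following two examples show that the exponents $1$ and $n_w$ are attained. They play no part in the preceding proofs. In both, $W$ is the full Euclidean ball of radius $w_{\max}>0$ centred at the origin.

\subsection{Example on the values of a two-qubit circuit}

Write $RY(\theta)=e^{-i\theta\sigma_y/2}$ and $RZ(\theta)=e^{-i\theta\sigma_z/2}$. The dephasing equation is treated in \cite[Section~4.1]{FGR} with $K_S=K_A=1$, $n_w=34$, and the circuit
\begin{align}\label{eq10}
\big(RZ(\theta_4)\otimes I\big)\,\mathrm{CNOT}\,\big(RZ(\theta_2)RY(\theta_1)\otimes RY(\theta_3)\big).
\end{align}
Take $O=\sigma_x$ and let the system qubit be the control. The CNOT multiplies the off-diagonal entries of the system's density matrix by $\sin\theta_3$, so $f(\bm\theta)=\sin\theta_1\sin\theta_3\cos(\theta_2+\theta_4)$.

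For $t\neq0$, varying the biases moves the angles over an open set, on which $f$ is not constant. Since $W$ is connected, $\mathcal{F}_t$ is an interval of some length $d>0$. Each ball covers a length of at most $2\varepsilon$, and hence
\begin{align}\label{eq11}
\frac{d}{2\varepsilon}\leq\mathcal{N}(\varepsilon,\mathcal{F}_t)\leq1+\frac{8w_{\max}L_w}{\varepsilon}.
\end{align}
For the same model, the bound of \cite{FGR} is $(64\sqrt{34}\,w_{\max}L_w/\varepsilon)^{2176}$.

\subsection{Example on the trajectories of a single rotation}

Take one qubit, one gate $RY(\theta)$ with initial angle $0$, and $O=\sigma_x$, so that $f(\theta)=\sin\theta$. Let the CNN have $n$ neurons, so $n_w=2n$, and let $T=[0,1/n]$. On this interval $|\theta|\leq1$, and thus $\cos\theta>0$. Choose an interior point of $W$ with zero biases and weights $0<w_1<\dots<w_n$. At this point, the derivatives of the trajectory with respect to $b_\alpha$ and $w_\alpha$ are
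\begin{align}\label{eq12}
t\cos\theta(t;\w)\,\sech^2(w_\alpha t)
\qquad\text{and}\qquad
t^2\cos\theta(t;\w)\,\sech^2(w_\alpha t).
\end{align}
These $2n$ functions are linearly independent on $T$. A linear relation would give $\sum_\alpha(c_\alpha+c'_\alpha t)\sech^2(w_\alpha t)=0$ on $(0,1/n]$, and then on $\mathbb{R}$ by analyticity. Multiplying by $\cosh^2(w_1t)$ and letting $t\to\infty$ forces $c_1=c'_1=0$, and the remaining coefficients vanish in turn.

There are consequently $n_w$ times in $T$ such that the map from $\w$ to the outputs at these times has an invertible Jacobian at the chosen point. By the inverse function theorem, the image of $W$ under this map has volume $v>0$ in $\mathbb{R}^{n_w}$. Evaluation at these times sends each ball of radius $\varepsilon$ into a cube of side $2\varepsilon$, so
\begin{align}\label{eq13}
\mathcal{N}(\varepsilon,\mathcal{G}_T)\geq v\,(2\varepsilon)^{-n_w}.
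\end{align}

\section{Conclusions}\label{sec5}

We have derived the covering number bound of \cite{FGR} from a bound on the derivative of an expectation value and the subdivision of one interval. The argument applies to any Lipschitz parametrization of the angles, and the estimate it produces has no explicit dependence on the number of qubits.

At a fixed time, the covering number of the QNN--CNN model grows at most like $\varepsilon^{-1}$. For trajectories it grows at most like $\varepsilon^{-n_w}$, and both rates occur. The second rate gives a precise form to the view expressed in \cite{FGR} that expressivity can be increased by adding classical parameters while the number of qubits stays fixed.

\section*{Declarations}

\begin{itemize}
\item Data and code availability: no data or code were used in this work.
\end{itemize}

\end{document}
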